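# Small Random Errors Can Make the Inexact Barzilai-Borwein Method Diverge Almost Surely

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu and Dai proved that the Barzilai-Borwein method for a symmetric positive definite linear system remains R-linearly convergent if the relative errors in the gradients are below a small, problem-dependent constant. Their experiments with random errors suggest that much larger errors do no harm. We show that randomness does not give a tolerance independent of the condition number. Let the gradient $g_k$ be perturbed by $\eta\|g_k\|v_k$, where the $v_k$ are independent and uniform in the unit ball. For every dimension $n\ge8$ there is an exponent $N=N(n)$ with the following property. For each sufficiently small $\eta>0$, on a nonempty open set of matrices with condition number at most $2\eta^{-N}$, the method diverges geometrically with probability one from every starting point other than the solution. Taking absolute values of the stepsizes and capping them at the reciprocal of the smallest eigenvalue does not prevent this. The example carries over to saddle point problems whose inner tolerance is tied to the current residual.

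**Keywords.** Barzilai-Borwein method, inexact gradient, random errors, almost sure divergence, saddle point problem.

## 1. Introduction

Eliminating $\omega$ from the saddle point problem

$$\begin{pmatrix}A_0&B^T\\B&0\end{pmatrix}\begin{pmatrix}\omega\\x\end{pmatrix}=\begin{pmatrix}f_1\\f_2\end{pmatrix},\tag{1.1}$$

where $A_0$ is symmetric positive definite and $B$ has full row rank, leaves the system

$$Ax=b,\qquad A=BA_0^{-1}B^T\in\mathbb R^{n\times n},\quad b=BA_0^{-1}f_1-f_2.\tag{1.2}$$

We write $\lambda_1$ and $\lambda_n$ for the extreme eigenvalues of $A$, and $\kappa=\lambda_n/\lambda_1$. Each gradient $g_k=Ax_k-b$ costs a solve with $A_0$, so usually only an approximation $\tilde g_k$ is available. The iteration $x_{k+1}=x_k-\alpha\tilde g_k$ with fixed $\alpha$ is the inexact Uzawa algorithm of Elman and Golub [5].

The stepsize of Barzilai and Borwein (BB) [1] needs no eigenvalue estimates. Its reciprocal is the secant quotient

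$$\nu_k=\frac{(x_k-x_{k-1})^T(\tilde g_k-\tilde g_{k-1})}{\|x_k-x_{k-1}\|^2}.\tag{1.3}$$

For exact gradients, Raydan [15] proved convergence and Dai and Liao [4] proved an R-linear rate. Li and Sun [13] obtained the factor $1-1/\kappa$, and Yang and Yuan [16] showed that the worst asymptotic factor is $(\kappa-1)/(\kappa+1)$. Li, Jiang and Hong [12] found open sets of problems on which convergence is only linear. For nonquadratic strongly convex functions the method may fail to converge [2].

Hu and Dai [9] studied inexact gradients. Their Theorem 2.3 gives R-linear convergence under the rule

$$\|\tilde g_k-g_k\|\le\eta\|\tilde g_k\|,\tag{1.4}$$

provided that $\eta$ is below a constant depending on $n$, $\lambda_1$ and $\lambda_n$. They also treat a lagged rule, with $\|\tilde g_{k-1}\|$ on the right. After testing the lagged rule with random errors at levels up to $0.5$, they report that BB tolerates errors as large as the inexact Uzawa algorithm does, and they ask for theoretical estimates of the admissible levels.

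This suggests an improvement of their theorem. The small constant might be needed only against contrived errors, while independent, unbiased errors are harmless up to a level that does not depend on $\kappa$. We show that this is false for the rule (1.4). In every fixed dimension $n\ge8$, uniformly distributed errors of relative size $O(\kappa^{-1/N})$, with $N=N(n)$, cause almost sure divergence on suitable ill-conditioned matrices. To our knowledge, this is the first proof that BB can diverge on a strictly convex quadratic under independent, unbiased relative errors of an arbitrarily small level.

Our matrices have a high, a middle and a low group of eigenvalues. The iteration keeps returning to states in which $\nu_k$ has a positive density at zero, so that $1/|\nu_k|$ has infinite mean. Repeated long steps multiply the middle component of the gradient by a factor $G$ with probability at least of order $G^{-\beta}$, where $\beta<1$. Because the errors are relative, such a burst pushes the low component in a nearly random direction, and this increases the logarithm of its norm on average. If the low eigenvalues have size $\lambda$, the gain per step is at least about $\lambda^\beta$, whereas the progress of the method is about $\lambda$.

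Power laws for products of random factors go back to Kesten [11] and Goldie [6], and they were used for stochastic gradient methods in [7, 8]. Spikes in noisy BB quotients have been observed, for example, in [10]. The logarithmic variables of Section 2 extend the two-dimensional analysis in [1, 3]. The proofs below do not rely on results from these papers.

Section 2 shows that the random iteration reaches a certain set of states from anywhere. Section 3 builds the bursts from these states and proves the main result, Theorem 3.5. Section 4 treats problem (1.1), and Section 5 discusses what remains open.

## 2. Inexact BB method with random errors

Let $v_0,v_1,\dots$ be independent and uniformly distributed in the unit ball of $\mathbb R^n$.

**Algorithm 2.1** *(Inexact BB with random errors)*

*Step 1. Choose $x_0\ne A^{-1}b$ and put $k=0$.*

*Step 2. Put $\xi_k=\eta\|g_k\|v_k$ and $\tilde g_k=g_k+\xi_k$.*

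*Step 3. If $k=0$, choose any $\mu_0\in(0,2]$, possibly depending on $v_0$. If $k\ge1$, put $\mu_k=\nu_k$.*

*Step 4. Put $x_{k+1}=x_k-\tilde g_k/\mu_k$, increase $k$ by one and return to Step 2.*

Our matrices have $\lambda_n\le1$, so the steepest descent start of [9] is allowed. The errors satisfy (1.4) with $\eta/(1-\eta)$ in place of $\eta$. All statements and proofs in Sections 2 and 3 also cover the *safeguarded version*, in which

$$\mu_k=\max\{|\nu_k|,\rho^{-1}\}\quad(k\ge1)$$

for a fixed $\rho\ge1/\lambda_1$.

Fix $n\ge8$ and put $\gamma=\varepsilon\eta^2$, $\lambda=\eta^N$ and $\Lambda=\log(1/\eta)$. The constants $\varepsilon\in(0,1)$ and $N\ge7$ are chosen in Section 3, in this order. Throughout, $\eta$ is sufficiently small in terms of $n$, $\varepsilon$ and $N$. We assume that $A$ has

$$n-4\text{ eigenvalues in }[0.9\lambda,\lambda],\quad\text{two in }[0.9\gamma,\gamma],\quad\text{two in }[1-\eta^2,1].\tag{2.1}$$

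Write $g_k=a_k+m_k+h_k$ for the orthogonal decomposition into low, middle and high components, and put

$$y_k=a_k+m_k,\qquad z_k=\|h_k\|/\|y_k\|,\qquad p_k=\|h_k\|^2/\|g_k\|^2.$$

The positive constants $c,C$, and those implied by $O$, $\lesssim$ and $\asymp$, depend only on $n$. In this section they do not depend on $\varepsilon$.

Let $u_k=\tilde g_k/\|\tilde g_k\|$ and $\zeta_k=u_{k-1}^Tv_k$. Direct calculation gives

$$\mu_kg_{k+1}=(\mu_kI-A)g_k-A\xi_k\tag{2.2}$$

and $\nu_{k+1}=\bar\nu_{k+1}-\sigma_{k+1}\zeta_{k+1}$, where

$$\bar\nu_{k+1}=u_k^TAu_k+\mu_k\frac{u_k^T\xi_k}{\|\tilde g_k\|},\qquad \sigma_{k+1}=\eta\mu_k\frac{\|g_{k+1}\|}{\|\tilde g_k\|}.\tag{2.3}$$

By induction, $|\mu_k|\le2$, $\sigma_{k+1}=O(\eta)$ and $\nu_{k+1}=u_k^TAu_k+O(\eta)$. The angle between $u_k$ and $g_k$ is $O(\eta)$, and hence

$$u_k^TAu_k=p_k+O\big(\eta\sqrt{p_k(1-p_k)}+\eta^2\big).\tag{2.4}$$

Let $\mathcal F_k$ be generated by $v_0,\dots,v_k$, and let $\mathcal G_k$ be generated by $\mathcal F_{k-1}$ and $\zeta_k$. Then $g_k,\bar\nu_k,\sigma_k$ are $\mathcal F_{k-1}$-measurable, and $\mu_k$ is $\mathcal G_k$-measurable for $k\ge1$. Given $\mathcal F_{k-1}$, the variable $\zeta_k$ has density proportional to $(1-t^2)^{(n-1)/2}$ on $[-1,1]$. Moreover,

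$$v_k=\zeta_ku_{k-1}+\sqrt{1-\zeta_k^2}\,w_k,$$

where, given $\mathcal G_k$, the vector $w_k$ is uniform in the unit ball of $u_{k-1}^\perp$.

Each of the three spectral subspaces contains a unit vector $e\perp u_{k-1}$, and $e^Tw_k$ has a bounded density. Apply $e^TA^{-1}$ to (2.2). For $(g',\theta)$ equal to $(a_{k+1},\lambda)$, $(m_{k+1},\gamma)$ or $(h_{k+1},1)$, and for $k\ge1$ and $t>0$, this gives

$$\mathbb P\big(\|\mu_kg'\|\le t\theta\eta\|g_k\|\ \big|\ \mathcal G_k\big)\le Ct/\sqrt{1-\zeta_k^2}.\tag{2.5}$$

Since $\zeta_k$ is bounded and has a bounded density, we also have

$$\mathbb P\big(|\nu_k|\le t(|\bar\nu_k|+|\sigma_k|)\ \big|\ \mathcal F_{k-1}\big)\le Ct.\tag{2.6}$$

The event $g_1=0$ requires $\tilde g_0$ to be parallel to $A^{-1}g_0$ and has probability zero. By induction with (2.5) and (2.6), the algorithm is almost surely well defined, and $a_k,m_k,h_k$ are nonzero for $k\ge2$. From now on $k\ge2$. Our lemmas are stated at fixed indices and are applied at hitting times by splitting according to their values.

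Suppose that $|\zeta_k|\le1/2$. By (2.5) and (2.6), with probability at least $c$ given $\mathcal G_k$,

$$\begin{gathered}\|\mu_kh_{k+1}\|\ge c\eta\|g_k\|,\qquad\|\mu_km_{k+1}\|\ge c\gamma\eta\|g_k\|,\\ |\zeta_{k+1}|\le1/2,\qquad|\nu_{k+1}|\ge c(|\bar\nu_{k+1}|+|\sigma_{k+1}|).\end{gathered}\tag{2.7}$$

In that case we call step $k$ *generic*. It follows that $|\sigma_{k+1}|\gtrsim\eta^2$, so $|\mu_{k+1}|=|\nu_{k+1}|\ge c_0\eta^2$ for a constant $c_0$. We call an index $k$ *regular* if $|\zeta_k|\le1/2$ and $|\mu_k|\ge c_0\eta^2$. Thus a generic step ends at a regular index. We require $\varepsilon\le c_0/2$.

Generic steps follow a piecewise linear map on a logarithmic scale. Define $X_k$, $T_k$ and $\Gamma\in[3,4]$ by

$$\eta^{-X_k}=\max\{z_k,\eta\},\qquad\eta^{-T_k}=\frac{\max\{|1-\mu_k|,\eta\}}{|\mu_k|},\qquad\eta^\Gamma=\gamma\eta.$$

With $t^+=\max\{t,0\}$, put

$$F(X,T)=\Big(\max\{X+T,-1\}-(X+T^+-\Gamma)^+,\ \ \max\{-1,\min\{-2X,1+T^+\}\}\Big).$$

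At a regular index, $(X_k,T_k)$ is within $O(1/\Lambda)$ of $\Omega=[-1,\infty)\times[-1,2]$.

**Lemma 2.2** *If $k$ is regular and step $k$ is generic, then $\|y_{k+1}\|\gtrsim\|y_k\|$ and*

$$(X_{k+1},T_{k+1})=F(X_k,T_k)+O(1/\Lambda).\tag{2.8}$$

**Proof** By (2.2), $\mu_kh_{k+1}=(\mu_k-1)h_k+O(\eta\|g_k\|)$. Since $|\mu_k|\ge2\gamma$, the vector $\mu_ky_{k+1}$ is the sum of a vector of norm $\asymp|\mu_k|\|y_k\|$ and a vector of norm at most $\gamma\eta\|g_k\|$. Together with (2.7), this gives

$$\|\mu_kh_{k+1}\|\asymp|1-\mu_k|\|h_k\|+\eta\|g_k\|,\qquad\|\mu_ky_{k+1}\|\asymp|\mu_k|\|y_k\|+\gamma\eta\|g_k\|.\tag{2.9}$$

The first assertion follows. Put $z=\eta^{-X_k}$ and $t=\eta^{-T_k}$, so that $1/|\mu_k|\asymp1+t$. Dividing the two relations in (2.9), we get

$$z_{k+1}\asymp\frac{tz+\eta}{1+\gamma\eta z(1+t)}\gtrsim\eta.$$

This is the first coordinate of (2.8).

If $z_k\ge1$, then $\mu_{k+1}=p_k+O(\eta)\asymp1$, and so $\eta^{-T_{k+1}}\asymp z_k^{-2}+\eta$.

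If $z_k<1$, then (2.9) gives $|\sigma_{k+1}|\asymp\eta(|\mu_k|+z_k+\eta)$. By (2.3) and (2.4), $\bar\nu_{k+1}=p_k+O(|\sigma_{k+1}|)$. Therefore (2.7) yields

$$|\mu_{k+1}|\asymp p_k+|\sigma_{k+1}|\asymp z^2+\eta|\mu_k|,$$

while $|1-\mu_{k+1}|\asymp1$. Both cases agree with the second coordinate of (2.8). *q.e.d.*

On the square $|X|,|T|\le1/2$, the map $F$ equals $M(X,T)=(X+T,-2X)$, the recurrence of the exact two-dimensional method [3]. The map $M$ multiplies the norm $|(X,T)|_*=(2X^2+XT+T^2)^{1/2}$ by $\sqrt2$, and the ball of radius $1/4$ in this norm lies in the square.

Far from the origin, $F$ has a loop of seven steps. For $\theta\in[0,1]$, $\tau=\min\{2\theta,1\}$ and $\theta'=\min\{8\theta,1\}$, substitution gives

$$\begin{aligned}(2-\theta,-1)&\mapsto(1-\theta,-1)\mapsto(-\theta,\max\{2\theta-2,-1\})\mapsto(-1,\tau)\\&\mapsto(\tau-1,1+\tau)\mapsto(2\tau,2-2\tau)\mapsto(2,-\theta')\mapsto(2-\theta',-1).\end{aligned}\tag{2.10}$$

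**Lemma 2.3** *Every orbit of $F$ that starts in $\Omega$ with $|(X,T)|_*\ge1/5$ meets one of the paths (2.10) within a uniformly bounded number of steps.*

**Proof** The map $F$ sends $\Omega$ into $[-1,\Gamma]\times[-1,2]$. If $X+T\le-1$, the next point is $(-1,\tau)$ with $\tau\in[0,1]$, which lies on a path. If $X\ge1/2$, the next point has $T=-1$. From there $X$ drops by one per step, with $T=-1$, until $X\le1$. The resulting point lies on a path or has $X+T\le-1$.

It remains to leave the bounded region where $X<1/2$ and $X+T>-1$. There, the image $(X',T')$ equals $M(X,T)$ unless $T'=1+T^+\ge1$. In the exceptional case, if the orbit is still in the region, the next two steps follow $M$ and produce the first coordinate $T'-X'>1/2$. If the exception never occurs, the norm grows by $\sqrt2$ per step. In both cases the orbit leaves in bounded time. *q.e.d.*

For a constant $K\ge2$, we call an index $k$ *ready* if

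$$K^{-1}\le z_k\le K,\qquad z_{k-1}\ge1/(K\eta),\qquad|1-\mu_{k-1}|\le K\eta.\tag{2.11}$$

This event belongs to $\mathcal F_{k-1}$.

**Lemma 2.4** *There is a $K$, depending only on $n$, with the following property. If $k$ is regular, then with probability at least $\Lambda^{-C}$ given $\mathcal G_k$ there is a ready index $j\in(k,k+C\Lambda]$ with $\|y_j\|\ge\Lambda^{-C}\|y_k\|$.*

**Proof** Put $Y_j=\Lambda(X_j,T_j)$. By (2.8), there is a constant $C_1$ such that a generic step from a regular index multiplies $|Y_j|_*$ by at least $5/4$ whenever $C_1\le|Y_j|_*\le\Lambda/4$.

*Leaving the origin.* Suppose first that $|Y_k|_*\le C_1$. Whenever $|Y_j|_*\le2C_1$, we have $z_j\asymp1$ and $c\le\mu_j\le1-c$. Then (2.2) and (2.3) give $\|y_{j+1}\|=(1+O(\eta^2))\|y_j\|$ and

$$Y_{j+1}=MY_j+O(\eta\|v_j\|+\eta\|v_{j+1}\|+\eta^2).\tag{2.12}$$

Let $e=h_k/\|h_k\|$. We have

$$\|\mu_kh_{k+1}\|=(1-\mu_k)\|h_k\|+\eta\|g_k\|\big(e^Tv_k+O(\eta)\big).$$

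Since $(e^Tu_{k-1})^2\le\mu_k+O(\eta)\le1-c$, the variable $e^Tv_k$ has a bounded density given $\mathcal G_k$. Hence $|\log z_{k+1}|\ge c\eta$ with probability at least $1/2$.

Next require a fixed, sufficiently large number of the vectors $v_{k+1},v_{k+2},\dots$ to have norm below a sufficiently small constant. This has probability at least $c$. By (2.12), $|Y_j|_*$ grows by $5/4$ in each of these steps, until it exceeds any prescribed constant multiple of $\eta$. After that it grows by $5/4$ per step whatever the errors are. Both statements hold as long as $|Y_j|_*\le2C_1$.

Thus $|Y_j|_*$ first exceeds $C_1$ within $O(\Lambda)$ steps. At the following index it still exceeds $C_1$, and that index is regular with probability at least $c$. During this stage $\|y_j\|\asymp\|y_k\|$.

*Reaching the loop.* From now on we require all steps to be generic. After $O(\log\Lambda)$ steps, $|(X_j,T_j)|_*>1/4$. Apply Lemma 2.3 to the nearest point of $\Omega$, and follow its orbit through the last arrow of (2.10). Since $F$ is Lipschitz, a bounded number of steps brings $\theta_j=2-X_j$ within $O(1/\Lambda)$ of $[0,1]$. Moreover, $X_{j-1}\ge1/2$, so $T_j$ differs from $-1$ only by the error of a single step in (2.8).

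*Following the loop.* If $\theta_j\in[0,1]$, seven more steps reproduce this situation with

$$|\theta_{j+7}-\min\{8\theta_j,1\}|\le C_2/\Lambda.$$

The constant $C_2$ is the same in every round, because the error in $T_j$ is reset each time. We repeat while $C_2/\Lambda<\theta_j<1-C_2/\Lambda$. Each round either multiplies $\theta_j$ by at least $7$ or is the last one. After $O(\log\Lambda)$ rounds, $\theta_j$ is within $O(1/\Lambda)$ of $0$ or $1$.

One or two further steps now give consecutive states within $O(1/\Lambda)$ of $(1,-1)$ and $(0,-1)$. This is (2.11) for a constant $K$. We have used $O(\log\Lambda)$ generic steps. Each has conditional probability at least $c$ and reduces $\|y_j\|$ by at most a constant factor. *q.e.d.*

## 3. Almost sure divergence

We fix $K$ as in Lemma 2.4. The next lemma shows that a ready state can be repeated with growth of order $H$, at a probability of order $1/H$. It is essential that the constants do not depend on $\eta$.

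**Lemma 3.1** *The constant $\varepsilon=\varepsilon(n)$ can be chosen so that the following holds. Let $k$ be ready and $8\le H\le\eta^{-3}$. There is an event $E_H\in\mathcal F_{k+6}$ with $\mathbb P(E_H\mid\mathcal F_{k-1})\ge c/H$ on which $\gamma/\mu_{k+3}\in[H,2H)$ and:*

*(i) $\|g_{k+4}\|\gtrsim H\eta^{-2}\|y_k\|$ and $\lambda\eta^{-1}\|y_k\|\lesssim\|a_{k+4}\|\le2\|y_k\|$;*

*(ii) if $\|m_k\|\ge\|a_k\|$, then $k+7$ is ready, $\|m_{k+7}\|\ge\|a_{k+7}\|$ and $\|y_{k+7}\|\ge H\|y_k\|/4$.*

**Proof** Relabel so that $k=0$, and scale so that $\|y_0\|=1$. We require each $v_j$ with $j\ne3$ to lie within $\varepsilon$ of an $\mathcal F_{j-1}$-measurable target of norm at most $1-c$. For small $\varepsilon$, each requirement has conditional probability $\varepsilon^n$. The implied constants in the following estimates are independent of $\varepsilon$ and $H$.

*Steps 0 and 1.* By (2.11) and (2.2)–(2.4), $\sigma_0=O(\eta^2)$ and $|\bar\nu_0-1|\le\eta+O(\eta^2)$. The target for $v_0$ is $(\bar\nu_0-1)h_0/(\eta\|g_0\|)$. Its norm is at most $1-c$ because $z_0\le K$. Then (2.2) gives $h_1=O(\varepsilon\eta)$.

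The target for $v_1$ is $0$. We have $\mu_1=p_0+O(\eta)\in[c,1-c]$. Hence $h_2=O(\varepsilon\eta)$, and both $y_1$ and $y_2$ equal $y_0+O(\eta^2)$.

*Step 2.* The target for $v_2$ is $(e-y_0)/4$, where $e$ is a unit vector in the high subspace. By (2.3) and (2.2),

$$\mu_2=\eta\big(\mu_1/4+O(\varepsilon)\big),\qquad\mu_2g_3=\eta\big((\mu_1y_0-e)/4+O(\varepsilon)\big).$$

Thus $z_3\asymp1$ and $y_3=y_0+O(\eta)$. The high component of $\tilde g_2$ is $\eta(e/4+O(\varepsilon))$, so $u_2^TAu_2=\eta^2(1/16+O(\varepsilon))$. Another use of (2.3) gives

$$\bar\nu_3=\eta^2\Big(\frac{1-\mu_1}{16}+O(\varepsilon)\Big),\qquad\sigma_3=\eta^2\Big(\frac{\sqrt{1+\mu_1^2}}4+O(\varepsilon)\Big).\tag{3.1}$$

*Step 3.* We require $\gamma/(2H)<\nu_3\le\gamma/H$. By (3.1), this confines $\zeta_3$ to a subinterval of $[-1/2,1/2]$ of length at least $\varepsilon/(2H)$. The probability is therefore at least $c\varepsilon/H$.

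Since $N\ge7$, we have $\lambda/\nu_3\le\eta$. So $\mu_3=\nu_3$ and $\|a_4\|\le\|a_0\|+O(\eta)$. Also $\|h_4\|\asymp H/\gamma$. By (2.5), with conditional probability at least $1/2$ we have $\|a_4\|\gtrsim\lambda\eta/\mu_3\ge\lambda/\eta$, and we require this too. This proves (i). If $\|m_0\|<\|a_0\|$, we impose nothing further.

*Step 4.* Now let $\|m_0\|\ge\|a_0\|$, so that $\|m_3\|\ge0.7$. By (2.2),

$$H/2\le(0.9H-1)\|m_3\|-O(\eta H)\le\|m_4\|\le3H,\qquad\|a_4\|\le1.$$

Hence $z_4\asymp1/\gamma$, whatever the value of $H$. The target for $v_4$ is $0$. Since $\mu_4=p_3+O(\eta)\in[c,1-c]$, we get

$$y_5=y_4+O(\eta H),\qquad z_5\asymp1/\gamma,\qquad u_4=-h_5/\|h_5\|+O(\eta).$$

*Steps 5 and 6.* Put $\phi=(\eta^2z_5)^{-1/2}\asymp\sqrt\varepsilon$. For $j=5,6$, the target for $v_j$ is $\phi e_j$, where $e_j$ is a unit vector in the high subspace orthogonal to $h_j$. Then $u_4^Tv_4$, $\zeta_5$ and $u_5^Tv_5$ are $O(\varepsilon)$. By (2.2)–(2.4) we obtain, in turn,

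$$\mu_5=1+O(\varepsilon\eta),\qquad\sigma_6=O(\eta^2),\qquad\mu_6=1+O(\varepsilon\eta).$$

For $j=5,6$, relation (2.2) gives $\|h_{j+1}\|=\eta(\phi+O(\varepsilon))\|h_j\|$ and $y_{j+1}=y_4+O(\eta H)$. Consequently

$$z_6=\frac{1+O(\sqrt\varepsilon)}{\eta\phi},\qquad z_7=1+O(\sqrt\varepsilon),\qquad\|m_7\|\ge H/4\ge\|a_7\|.$$

Fixing $\varepsilon$ small enough proves (ii). *q.e.d.*

**Lemma 3.2** *There is a $\beta=\beta(n)\in(0,1)$ with the following property. Let $k$ be ready, $\|m_k\|\ge\|a_k\|$ and $G\ge1$. With probability at least $cG^{-\beta}$ given $\mathcal F_{k-1}$, there is a ready index $j\in[k,k+7\lceil\log_2G\rceil]$ with $\|y_j\|\ge G\|y_k\|$.*

**Proof** The events $E_H$ with $H=2^{i+2}$, $i\ge1$, are disjoint. They have probability at least $c_12^{-i}$ and multiply $\|y_k\|$ by at least $2^i$. Choose an integer $R\ge\max\{2,2/c_1\}$ and put $\beta=1-1/R$.

We claim that, for every integer $d\ge-R$, growth by $2^d$ occurs within $d^+$ rounds with probability at least $2^{-\beta(d+R)}$. This is trivial for $d\le0$. For $d\ge1$, conditioning on the first round and using induction gives the lower bound

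$$\sum_{i=1}^Rc_12^{-i}2^{-\beta(d-i+R)}=2^{-\beta(d+R)}c_1\sum_{i=1}^R2^{-i/R}\ge2^{-\beta(d+R)}.$$

Take $d=\lceil\log_2G\rceil$. *q.e.d.*

We turn to the low component. Its growth and its relative displacement are measured by

$$\Delta_k=\log\frac{\|a_{k+1}\|}{\|a_k\|},\qquad J_k=\min\Big\{1,\frac{\|a_{k+1}-a_k\|}{\|a_k\|}\Big\}.$$

The typical size of the random push at step $k$ is described by the $\mathcal F_{k-1}$-measurable quantities

$$d_k=|\bar\nu_k|+|\sigma_k|+\lambda,\qquad Z_k=\frac{\lambda\eta\|g_k\|}{d_k\|a_k\|},\qquad q_k=\min\{Z_k,1\}.$$

Note that $|\mu_k|\le d_k\le2$. Put $\psi_k=(\eta q_k)^\beta$ if $q_k\ge\lambda\eta^{-3}$, and $\psi_k=0$ otherwise.

**Lemma 3.3** *With $L=\lceil\Lambda^2\rceil$, we have*

$$\mathbb E\Big[\sum_{j=k}^{k+L}\psi_j\ \Big|\ \mathcal F_{k-1}\Big]\ge\Lambda^{-C}\eta^3\lambda^\beta,\qquad\mathbb E\Big[\sum_{j=k}^{k+L}J_j^2\ \Big|\ \mathcal F_{k-1}\Big]\ge\Lambda^{-C}\psi_k.\tag{3.2}$$

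**Proof** With probability at least $c$, we have $|\zeta_k|\le1/2$ and step $k$ is generic. Then $k+1$ is regular, and (2.7) gives $\|y_{k+1}\|\gtrsim\gamma q_k\|a_k\|/\lambda$. By Lemma 2.4, with probability at least $\Lambda^{-C}$ there is a ready index $j\in(k,k+C\Lambda]$ with

$$\|y_j\|\ge\Lambda^{-C_3}\eta^2q_k\|a_k\|/\lambda.\tag{3.3}$$

For the first inequality, apply Lemma 3.1(i) at $j$ with $H=\eta^{-3}$. With conditional probability at least $c\eta^3$ we get $Z_{j+4}\gtrsim\lambda\eta^{-4}$, and hence $\psi_{j+4}\ge\lambda^\beta$.

For the second inequality we may assume that $q_k\ge\lambda\eta^{-3}$. Then (3.3) gives $\|y_j\|\ge3\|a_k\|$. So either $\|a_j\|\ge2\|a_k\|$ already, or $\|m_j\|\ge\|a_j\|$. In the latter case, apply Lemma 3.2 with $G=\Lambda^{C_3+1}/(\eta q_k)$, followed by Lemma 3.1(i) with $H=8$. This takes $O(N\Lambda)$ steps and produces a low component of norm at least $c\Lambda\|a_k\|$.

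Thus, with probability at least $\Lambda^{-C}\psi_k$, the norm of the low component doubles within $L$ steps. Since $\|a_{i+1}\|\le e^{J_i}\|a_i\|$ whenever $J_i<1$, doubling forces $\sum_{i=k}^{k+L}J_i\ge\log2$. The Cauchy-Schwarz inequality then gives $\sum_{i=k}^{k+L}J_i^2\ge c/L$. *q.e.d.*

Displacements in a random direction increase $\log\|a_k\|$ on average. Here the stepsize is correlated with the error through (1.3), so the direction is biased. The next lemma bounds the cost of this bias.

**Lemma 3.4** *Let $s=(1+\beta)/2$ and $D_k=\min\{1,\lambda/|\sigma_k|+\lambda/|\mu_{k-1}|\}$. There is a constant $c_2>0$ such that, for $k\ge3$,*

$$\mathbb E[\Delta_k-c_2J_k^2\mid\mathcal F_{k-1}]\ge-C\Lambda\big((\eta q_k)^s+D_k^s\big),\tag{3.4}$$

$$\mathbb E[D_k^s\mid\mathcal F_{k-3}]\le C\eta^{-2}\lambda^s.\tag{3.5}$$

*Moreover, $\sup_{k\ge3}\mathbb E\Delta_k^2<\infty$.*

**Proof** Integrating (2.5) for the high component over $\zeta_k$ gives

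$$\mathbb P(|\sigma_{k+1}|\le t\eta^2\mid\mathcal F_{k-1})\le Ct.$$

Since $s<1$, this and (2.6) bound the conditional means of $|\sigma_{k+1}|^{-s}$ and $|\mu_{k+1}|^{-s}$ by $C\eta^{-2s}$, for all $k\ge1$. This proves (3.5).

Next put $\tau_k=\|\mu_ka_{k+1}\|/(\lambda\eta\|g_k\|)$. By (2.5), $\mathbb P(\tau_k\le t)\le Ct$. Using $\|\mu_jg_{j+1}\|\le4\|g_j\|$ for $j=k-1,k$, we find

$$\frac{\lambda\eta\tau_k}2\le e^{\Delta_k}\le\frac{16}{\lambda\eta\tau_{k-1}|\mu_k|}.$$

Hence the second moments of $\Delta_k$ are bounded uniformly in $k$.

To prove (3.4), let $P$ be the projection onto the low subspace, and put

$$Q=d_k/|\mu_k|\ge1,\qquad\chi=\lambda/d_k+Z_k\|Pu_{k-1}\|,\qquad r=Z_kQ\sqrt{1-\zeta_k^2}.$$

Since $\|a_k\|\le\|g_k\|$, we have $\chi\le2Z_k/\eta$. By (2.2),

$$a_{k+1}/\|a_k\|=\bar a+rWw_k,\qquad\big\|\bar a-a_k/\|a_k\|\big\|\le\chi Q,$$

where $\bar a$ is $\mathcal G_k$-measurable and $W$ is the restriction of $-\operatorname{sign}(\mu_k)\lambda^{-1}AP$ to $u_{k-1}^\perp$. The operator norm of $W$ is at most $1$, and its squared Frobenius norm is at least $0.81(n-5)>2.4$.

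Write $a=\bar a+rWw$. For $t>0$, the Laplacian of $w\mapsto\frac12\log(\|a\|^2+t)$ on the unit ball of $u_{k-1}^\perp$ is

$$r^2\Big(\frac{\|W\|_F^2}{\|a\|^2+t}-\frac{2\|W^Ta\|^2}{(\|a\|^2+t)^2}\Big)\ge\frac{0.4r^2}{(\|\bar a\|+r)^2+t}.$$

Subtract the multiple of $\|w\|^2$ whose Laplacian is the right side, apply the mean value inequality for subharmonic functions, and let $t\to0$. This proves the first bound below; the second follows from (2.5):

$$\mathbb E[\Delta_k\mid\mathcal G_k]\ge\log\|\bar a\|+\frac{cr^2}{(\|\bar a\|+r)^2},\qquad\mathbb E[\Delta_k\mid\mathcal G_k]\ge\log r-C.\tag{3.6}$$

If $\chi Q\le1/2$, use the first bound together with $J_k^2\le2(\chi Q)^2+2\min\{r^2,1\}$. If $\chi Q>1/2$, then $Z_kQ\ge\eta/4$ and we use the second bound. For small $c_2$, both cases give

$$\mathbb E[\Delta_k-c_2J_k^2\mid\mathcal G_k]\ge-C\min\{\chi Q,1\}\big(\Lambda+|\log(1-\zeta_k^2)|\big).\tag{3.7}$$

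We now integrate over $\zeta_k$. If $D_k\ge1/2$, then (3.7) gives (3.4) at once. If $Z_k$ exceeds a large constant, the second bound in (3.6) shows that the left side of (3.4) is nonnegative. So assume that $D_k<1/2$ and $Z_k\le Cq_k$. The identity

$$(I-A/\mu_{k-1})P\tilde g_{k-1}=a_k+P\xi_{k-1}$$

then gives $\|Pu_{k-1}\|\le2\|a_k\|/\|\tilde g_{k-1}\|+4\eta$. By (2.3),

$$\frac{Z_k\|a_k\|}{\|\tilde g_{k-1}\|}=\frac{\lambda|\sigma_k|}{d_k|\mu_{k-1}|}\le\frac\lambda{|\mu_{k-1}|}.$$

Therefore $\chi\le2D_k+C\eta q_k$. Finally, $\lambda\le|\sigma_k|$, so (2.6) gives $\mathbb P(Q>t\mid\mathcal F_{k-1})\le C/t$. Insert $\min\{\chi Q,1\}\le\chi^sQ^s$ in (3.7) and apply Hölder's inequality, with an exponent in $(1,1/s)$ on $Q^s$. This yields (3.4). *q.e.d.*

The losses in Lemma 3.4 carry the exponent $s$, and the gains in Lemma 3.3 carry the smaller exponent $\beta$. This gives the main result.

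**Theorem 3.5** *For every $n\ge8$ there are positive constants $\varepsilon$, $N$ and $\eta_0$, depending only on $n$, with the following property. Let $0<\eta\le\eta_0$, and let the symmetric matrix $A$ satisfy (2.1) with $\gamma=\varepsilon\eta^2$ and $\lambda=\eta^N$, so that $\kappa\le2\eta^{-N}$. Then, for every $b$ and every $x_0\ne A^{-1}b$, Algorithm 2.1 is almost surely well defined and*

$$\liminf_{k\to\infty}\frac1k\log\|g_k\|\ge\frac1\kappa\quad\text{almost surely}.\tag{3.8}$$

*The same holds for the safeguarded version.*

**Proof** Take $\varepsilon$ from Lemma 3.1, $\beta$ from Lemma 3.2, and $N=12/(1-\beta)$. Then $\lambda^s=\eta^6\lambda^\beta$ and $\lambda=\eta^{12}\lambda^\beta$.

Fix $i\ge2$ and a block length $S$. Let $\mathbb E_i$ denote expectation given $\mathcal F_i$, and let all sums run over $i<k\le i+S$. Summing (3.2) and using $J_k,\psi_k\le1$, we get

$$\sum\mathbb E_i\psi_k\ge\Lambda^{-C}\eta^3\lambda^\beta S-L,\qquad\sum\mathbb E_iJ_k^2\ge\Lambda^{-C}\sum\mathbb E_i\psi_k-L.$$

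The definition of $\psi_k$ gives $(\eta q_k)^s\le\eta^{s-\beta}\psi_k+\eta^{-2}\lambda^s$. Now sum (3.4). We use $D_k\le1$ for the first two indices and (3.5) for the others, and obtain

$$\sum\mathbb E_i\Delta_k\ge\big(c_2\Lambda^{-C}-C\Lambda\eta^{s-\beta}\big)\sum\mathbb E_i\psi_k-C\Lambda\eta^4\lambda^\beta S-C\Lambda L.$$

For small $\eta$, the coefficient in parentheses is at least $c_2\Lambda^{-C}/2$. Hence

$$\sum\mathbb E_i\Delta_k\ge\big(\Lambda^{-C}\eta^3-C\Lambda\eta^4\big)\lambda^\beta S-C\Lambda L\ge3\lambda S-C\Lambda L.$$

Fix $S$ so large that this is at least $2\lambda S$.

Consider the sums of $\Delta_k$ over consecutive blocks of length $S$. After subtraction of their conditional means, they are martingale differences with bounded second moments, so their averages tend to zero almost surely. Also $\Delta_k/k\to0$ almost surely, by the Borel-Cantelli lemma. It follows that $\liminf k^{-1}\log\|a_k\|\ge2\lambda$. Since $\|g_k\|\ge\|a_k\|$ and $2\lambda\ge1/\kappa$, this proves (3.8). *q.e.d.*

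The matrices satisfying (2.1) contain a nonempty open set of symmetric matrices. The divergence therefore does not rely on multiple eigenvalues.

## 4. Inexact BB method for saddle point problems

For problem (1.1), let the inner solver return $\omega_k$ with $A_0\omega_k=f_1-B^Tx_k+\delta_k$. The computed gradient is

$$\tilde g_k=f_2-B\omega_k=g_k-BA_0^{-1}\delta_k.$$

We consider the stopping test

$$\|\delta_k\|\le\eta\|f_2-B\omega_k\|.\tag{4.1}$$

**Corollary 4.1** *Let $A$ and $\eta$ be as in Theorem 3.5, and take $A_0=B=A$ in (1.1). Suppose that, given the past, $\delta_k$ is uniformly distributed over all inner residuals that pass (4.1). Then the inexact BB iteration $x_{k+1}=x_k-\tilde g_k/\nu_k$, with first stepsize $\tilde g_0^T\tilde g_0/\tilde g_0^TA\tilde g_0$, satisfies (3.8) from every starting point other than the solution.*

**Proof** The Schur complement is $A$, and $\tilde g_k=g_k-\delta_k$. So (4.1) is exactly (1.4), which can be rewritten as

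$$\|(1-\eta^2)\tilde g_k-g_k\|\le\eta\|g_k\|.$$

Thus $(1-\eta^2)\tilde g_k$ has the conditional distribution used in Algorithm 2.1. Multiplying all computed gradients by $1-\eta^2$ multiplies each $\nu_k$ by the same factor. If $\mu_0$ is scaled likewise, the iterates are unchanged, and Theorem 3.5 applies. *q.e.d.*

A fixed stepsize $1/\lambda_n$ handles these errors without difficulty, by a classical argument (see [14]). Put $\Phi_k=\frac12g_k^TA^{-1}g_k$. If $\|\tilde g_k-g_k\|\le\vartheta\|g_k\|$ with $\vartheta<1$, then the inexact Uzawa algorithm with this stepsize satisfies

$$\Phi_{k+1}\le\Phi_k-\frac{\|g_k\|^2-\|\tilde g_k-g_k\|^2}{2\lambda_n}\le\Big(1-\frac{1-\vartheta^2}\kappa\Big)\Phi_k.$$

It therefore converges for every error sequence obeying (1.4) with $\eta<1/2$, on every symmetric positive definite matrix.

## 5. Conclusions and discussions

For fixed $n\ge8$ and large $\kappa$, the admissible error level in Theorem 2.3 of [9] cannot reach $(2/\kappa)^{1/N}$ uniformly over matrices of condition number at most $\kappa$. This limit remains if arbitrary errors are replaced by uniformly random ones, and if convergence is required only with positive probability from a single starting point other than the solution. In particular, randomness does not give BB the condition-independent tolerance that the stepsize $1/\lambda_n$ has.

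Several questions remain open. Our exponent $N$ depends on $n$ and is neither explicit nor optimized. The example has three widely separated groups of eigenvalues, and it makes no prediction for the spectra and condition numbers tested in [9]. The proof also does not cover the lagged rule used in those tests, or the safeguard of Algorithm 3.1 in [9], which assigns the longest allowed step to a negative quotient. Under the lagged rule the error can dominate the computed gradient, so the bias estimate in Lemma 3.4 would need a new argument.

## References

[1] J. Barzilai and J. M. Borwein, *Two-Point Step Size Gradient Methods*, IMA J. Numer. Anal., Vol. 8, pp. 141-148, 1988.

[2] O. Burdakov, Y. H. Dai and N. Huang, *Stabilized Barzilai-Borwein Method*, arXiv:1907.06409, 2019.

[3] Y. H. Dai, *A New Analysis on the Barzilai-Borwein Gradient Method*, J. Oper. Res. Soc. China, Vol. 1, pp. 187-198, 2013.

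[4] Y. H. Dai and L. Z. Liao, *R-Linear Convergence of the Barzilai and Borwein Gradient Method*, IMA J. Numer. Anal., Vol. 22, pp. 1-10, 2002.

[5] H. C. Elman and G. H. Golub, *Inexact and Preconditioned Uzawa Algorithms for Saddle Point Problems*, SIAM J. Numer. Anal., Vol. 31, pp. 1645-1661, 1994.

[6] C. M. Goldie, *Implicit Renewal Theory and Tails of Solutions of Random Equations*, Ann. Appl. Probab., Vol. 1, pp. 126-166, 1991.

[7] M. Gürbüzbalaban, U. Şimşekli and L. Zhu, *The Heavy-Tail Phenomenon in SGD*, arXiv:2006.04740, 2020.

[8] L. Hodgkinson and M. W. Mahoney, *Multiplicative Noise and Heavy Tails in Stochastic Optimization*, arXiv:2006.06293, 2020.

[9] Y. Q. Hu and Y. H. Dai, *Inexact Barzilai-Borwein Method for Saddle Point Problems*, Numer. Linear Algebra Appl., Vol. 14, pp. 299-317, 2007.

[10] C. Jin, S. Xu, B. Xie, K. Zhou, F. Jia, J. Cheng and T. Zeng, *Adaptive Bregman Proximal Stochastic Gradient with a Stabilized Barzilai-Borwein Step Size*, arXiv:2608.12009, 2026.

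[11] H. Kesten, *Random Difference Equations and Renewal Theory for Products of Random Matrices*, Acta Math., Vol. 131, pp. 207-248, 1973.

[12] D. Li, X. Jiang and M. Hong, *Barzilai-Borwein Fails Superlinear Convergence on an Open Set of Quadratics for Every Dimension $n\ge4$*, arXiv:2607.21579, 2026.

[13] D. Li and R. Sun, *On a Faster R-Linear Convergence Rate of the Barzilai-Borwein Method*, arXiv:2101.00205, 2021.

[14] B. T. Polyak, *Introduction to Optimization*, Optimization Software, New York, 1987.

[15] M. Raydan, *On the Barzilai and Borwein Choice of Steplength for the Gradient Method*, IMA J. Numer. Anal., Vol. 13, pp. 321-326, 1993.

[16] S. Yang and Y. X. Yuan, *The Sharp Worst-Case Asymptotic Rate of the Barzilai-Borwein Method in $\mathbb R^d$ and Hilbert Spaces*, arXiv:2608.07839, 2026.
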